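# Offset-Symmetric Gaussians and the Limits of Independent Noise for Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**—Offset-symmetric Gaussian tail (OSGT) noise can give a scalar query better $(\varepsilon,\delta)$-differential privacy than Gaussian noise of equal variance. Sadeghi and Korki conjectured that the advantage persists for $k$-dimensional queries. In this paper, we determine the size of this advantage and compare it with the largest one that any noise with independent coordinates can have. For all $\delta$ below an explicit threshold, we prove that the conjecture holds in every dimension if the offset is a sufficiently small multiple of $1/k$. Every fixed offset, however, loses to the Gaussian for large $k$. We then prove that, at any fixed $(\varepsilon,\delta)$, the best independent noise saves a fraction $(3A^2/32+o(1))/k^2$ of the Gaussian variance, where $A$ is an explicit function of the privacy parameters. The converse needs no assumption on the noise beyond independence. For small $\delta$, the best OSGT mechanism asymptotically obtains exactly $1/(3\pi-6)\approx29.2\%$ of this saving. A cosine perturbation of the Gaussian obtains a share arbitrarily close to all of it.

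**Index Terms**—Differential privacy, Gaussian mechanism, OSGT mechanism, optimal noise, Edgeworth expansion.

## I. Introduction

Differential privacy (DP) [1] is most often enforced by adding independent noise to each coordinate of a query. For many coordinates, the usual choice is Gaussian noise, whose privacy is known exactly [2]. Sadeghi and Korki [3] proposed the following alternative, which keeps Gaussian-type tails and has a sharper peak.

**Definition 1** (OSGT Distribution [3]). For $m,\sigma>0$, the OSGT density is proportional to $\exp(-(|y|+m)^2/(2\sigma^2))$. Up to scale, it depends only on $a=m/\sigma$, which we call its *offset*.

For $k=1$, they computed $\delta(\varepsilon)$ exactly and found it to be smaller than the Gaussian value at equal variance. For $k>1$, they compared upper bounds and conjectured that the true values behave in the same way. This leads to the following question:

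*In dimension $k$, what share of the improvement available to independent noise does the offset capture?*

To answer it, we find both the best offset and the best independent noise, to the precision at which they first differ from the Gaussian.

### A. Related Work

Other non-Gaussian designs include the flipped Huber distribution [4], numerically optimized densities [5], and generalized Gaussians with a numerically selected shape [6]. The gains reported in [5] occur mainly at roughly 10 to 40 compositions. For a fixed noise level and a growing number of compositions, so that $\varepsilon\to\infty$, optimal noise was studied in [7].

The closest results establish first-order optimality of the Gaussian. Dong, Su and Zhang [8] derive it for a class of noise distributions from a central limit theorem and the Cramér–Rao bound. Alghamdi et al. [9] show that, for small sensitivity and many compositions, optimal noise minimizes Fisher information. Wei, Bienstock and Polychroniadou [10] prove asymptotic optimality among all additive noises, for small $\delta$ and 2-norm sensitivity, and leave the convergence rate open. These results do not determine the size of the remaining advantage. We find its order and leading constant for independent noise. Unlike [10], we do not treat correlated noise.

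Edgeworth expansions were used to account for the privacy of given mechanisms in [11], [12]. We use one to prove a converse over all noise laws, together with the test-function argument behind the Cramér–Rao bound.

### B. Main Contributions

- We prove the conjecture of [3] for small offsets, in every dimension and for every query of a given 2-sensitivity (Theorem 1).
- We determine the least error of independent noise up to a relative $o(k^{-2})$ (Theorem 2). The coordinates may have different laws, atoms or heavy tails, and may depend on $k$.
- We find the asymptotically optimal offset, the offset at which OSGT noise stops beating the Gaussian, and the share $1/(3\pi-6)$ (Theorem 3).

Section II fixes notation. Section III studies perturbations of the Gaussian density, and Section IV gives their privacy performance and the converse. Section V concludes. Longer proofs are in the appendices.

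## II. Preliminaries

Throughout, $\varepsilon>0$ and $\delta\in(0,1)$ are fixed. We write $Z$ for a standard normal variable, $\phi$ for its density and $Q$ for its tail function. The Hermite polynomials are $H_2=y^2-1$, $H_3=y^3-3y$, and so on, with $\mathbb E H_n(Z)^2=n!$. Positive constants $c,C$ may change between lines and never depend on $k$.

Let $K=-K$ be the set of possible differences $q(x)-q(x')$ of a query on neighboring datasets. We assume
$$[-1,1]^k\subseteq K\subseteq\{v:\|v\|_2\le\sqrt k\}.$$
The cube describes $k$ real-valued queries of sensitivity one. After scaling, the ball describes any query of given 2-sensitivity.

**Definition 2** (Admissible Noise). For a random vector $Y\in\mathbb R^k$, let
$$\delta_Y(v)=\sup_E\big\{\mathbb P[Y\in E]-e^\varepsilon\,\mathbb P[Y-v\in E]\big\}.$$
We call $Y$ *admissible* if $\delta_Y(v)\le\delta$ for all $v\in K$, that is, if $q(x)+Y$ is $(\varepsilon,\delta)$-DP. Its *error* is $\mathbb E\|Y\|_2^2/k$.

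**The Gaussian mechanism [2]:** Put $z_\pm(\nu)=\varepsilon/\nu\pm\nu/2$. For standard Gaussian noise and $\|v\|_2=\nu$, the value of $\delta_Y(v)$ is
$$\delta^{\mathcal N}(\nu)=Q(z_-)-e^\varepsilon Q(z_+).$$
We have $e^\varepsilon\phi(z_+)=\phi(z_-)$ and $(\delta^{\mathcal N})'(\nu)=\phi(z_-)$. Let $\mu$ solve $\delta^{\mathcal N}(\mu)=\delta$. The least admissible variance of i.i.d. Gaussian noise is then $V_k^{\mathcal N}=k/\mu^2$. Our results are expressed through
$$A=\frac{\varepsilon^2}{\mu^2}+\frac{\mu^2}{12}-1.$$
At $\nu=\mu$, this is the average of $w^2-1$ over $[z_-,z_+]$, and
$$H_3(z_+)-H_3(z_-)=3\mu A,\qquad H_2(z_+)+H_2(z_-)=2A+\mu^2/3.\tag{1}$$

**Remark 1.** For i.i.d. noise with an even log-concave density $f$, it is standard that $\delta_Y(v)$ depends only on the $|v_i|$ and is nondecreasing in each. Indeed, fixing the other coordinates leaves an integral $\int(\alpha f(y)-\alpha' f(y+t))_+dy$ with $t=|v_i|$ and $\alpha,\alpha'\ge0$. By log-concavity, it equals $\sup_x\{\alpha\int_x^\infty f-\alpha'\int_{x+t}^\infty f\}$, which is nondecreasing in $t$.

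## III. Properties of Perturbed Gaussian Distributions

### A. General Perturbations

**Definition 3** (Perturbed Gaussian Family). Let $G$ be even, nonconstant and Lipschitz, with $G(y)-Cy^2$ concave for some $C$. For small $\eta>0$, define the density
$$f_\eta(y)\propto\exp\big(-\beta_\eta y^2/2+\eta G(y)\big),$$
where $\beta_\eta$ is chosen to make the variance one.

By the implicit function theorem, $\beta_\eta=1+O(\eta)$ is smooth in $\eta$. Hence $f_\eta$ is log-concave for small $\eta$. Let $g=\sum_{n=4,6,\dots}g_nH_n$ be the Hermite expansion of $G$ with the terms of degree 0 and 2 removed. Since mass and variance do not depend on $\eta$,
$$\log\frac{f_\eta(y)}{\phi(y)}=\eta g(y)+\alpha_\eta+\alpha'_\eta y^2,\qquad \alpha_\eta,\alpha'_\eta=O(\eta^2).\tag{2}$$
Define
$$J_G=\mathbb E g'(Z)^2=\sum_n n\,n!\,g_n^2,\qquad \kappa_G=24g_4,\qquad \operatorname{eff}(G)=\frac{\kappa_G^2}{6J_G}\le1.$$
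The excess kurtosis of $f_\eta$ is $\kappa_G\eta+O(\eta^2)$. The first-order effect of one coordinate on privacy will be given by
$$\Gamma_\nu(r)=\frac2\nu\sum_n g_nr^n\big[H_{n-1}(z_+)-H_{n-1}(z_-)\big],\qquad |r|\le1.\tag{3}$$

Cramér's inequality [13, 22.14.17] states that $|H_n(x)|\le1.09\sqrt{n!}\,e^{x^2/4}$. By Cauchy–Schwarz, $\sum_n|g_n|\sqrt{(n-1)!}\le C\sqrt{J_G}$. Thus $\Gamma_\nu(r)/r^4$ is jointly continuous in $(\nu,r)$, with value $\kappa_GA/4$ at $(\mu,0)$ by (1). We call $G$ *favorable* if $\min_{|r|\le1}\Gamma_\mu(r)/r^4>0$.

### B. The OSGT and Cosine Families

The choice $G(y)=-|y|$ gives OSGT noise with offset $a=\eta/\sqrt{\beta_\eta}\sim\eta$. Let
$$\delta_0(\varepsilon)=Q(1)-e^\varepsilon Q(\sqrt{1+2\varepsilon}).$$
The condition $\delta\le\delta_0(\varepsilon)$ is equivalent to $z_-(\mu)\ge1$ and implies $A>0$. It is mild: $\delta_0(1)\approx0.045$.

**Proposition 1.** For $G(y)=-|y|$,
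$$J_G=1-\frac2\pi,\qquad\kappa_G=\sqrt{\frac2\pi},\qquad\operatorname{eff}(G)=\frac1{3\pi-6}.$$
If $\delta\le\delta_0(\varepsilon)$, then $G$ is favorable. Moreover, OSGT noise with any offset $a>0$ has excess kurtosis at least $c\min(a,1)$.

*Proof:* See Appendix A. ∎

**Proposition 2.** Let $A\ne0$ and $G(y)=\operatorname{sgn}(A)\cos(sy)$. Then $G$ is favorable for small $s>0$, and
$$\operatorname{eff}(G)=\frac{s^6}{6(\sinh s^2-s^2)}\longrightarrow1\quad\text{as }s\to0.$$

*Proof:* The Hermite generating function gives $g_n=\operatorname{sgn}(A)e^{-s^2/2}(-1)^{n/2}s^n/n!$. Hence $\kappa_G=\operatorname{sgn}(A)s^4e^{-s^2/2}$ and $J_G=s^2e^{-s^2}(\sinh s^2-s^2)$. By (3) and Cramér's inequality, $\Gamma_\mu(r)/r^4=|A|s^4/4+O(s^6)$ uniformly in $r$. ∎

## IV. Privacy Performance in $k$ Dimensions

### A. An Advantage in Every Dimension

**Proposition 3.** Fix $G$ and $C_0$, and let $Y$ have i.i.d. coordinates with density $f_\eta$. As $\eta\to0$, uniformly over $k\le C_0/\eta$, unit vectors $u\in\mathbb R^k$ and $\nu\in[\mu/2,2\mu]$,
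$$\delta_Y(\nu u)=\delta^{\mathcal N}(\nu)+\frac{\nu\phi(z_-)}2\Big[\eta^2R-\eta\sum_i\Gamma_\nu(u_i)\Big]+o\big(\eta\|u\|_4^4\big).\tag{4}$$
Here $0\le R\le C$, and $R\to J_G$ if also $\|u\|_\infty\to0$.

*Proof:* See Appendix B. ∎

**Theorem 1.** Let $\delta\le\delta_0(\varepsilon)$. There is $c_0=c_0(\varepsilon,\delta)>0$ such that, for every $k\ge1$ and every offset $0<a\le c_0/k$, i.i.d. OSGT noise of variance $V_k^{\mathcal N}$ satisfies
$$\sup_{\|v\|_2\le\sqrt k}\delta_Y(v)<\delta.$$

*Proof:* Rescale to unit variance. By Remark 1, it suffices to consider shifts $\mu u$ with $\|u\|_2=1$. Since $\|u\|_4^4\ge1/k$, Propositions 1 and 3 give $\delta_Y(\mu u)-\delta\le C\eta^2-c\eta/k$ for small $k\eta$. This is negative when $c_0$ is small enough. ∎

The quadratic term in (4) is the cost of having more Fisher information than the Gaussian. The linear term is a benefit, which is diluted by a factor $k$ when the shift is spread over all coordinates. The two balance when $\eta$ has order $1/k$.

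**Proposition 4.** Suppose that $K$ is the cube or that $G$ is favorable. If $k\eta_k\to b\in[0,\infty)$, the least admissible variance of i.i.d. noise of shape $f_{\eta_k}$ is
$$V_k^{\mathcal N}\Big(1+\frac{J_Gb^2-\kappa_GAb/4+o(1)}{k^2}\Big).$$

*Proof:* See Appendix C. ∎

If $\kappa_GA>0$, the best choice is $b=\kappa_GA/(8J_G)$. The fraction of variance saved is then
$$\operatorname{eff}(G)\cdot\frac{3A^2}{32k^2}+o(k^{-2}).\tag{5}$$

### B. The Best Independent Noise

**Theorem 2.** Let $V_k^*$ be the infimum of the error over all admissible noise with independent coordinates. For every $\varepsilon>0$ and $\delta\in(0,1)$,
$$V_k^*=V_k^{\mathcal N}\Big(1-\frac{3A^2}{32k^2}+o(k^{-2})\Big).$$

*Proof:* For the upper bound, use Gaussian noise if $A=0$. Otherwise, apply (5) to the family of Proposition 2, and let $s\to0$ after $k\to\infty$. For the lower bound, see Appendix D. ∎

The idea of the converse is as follows. The privacy loss of an arbitrary noise law may be infinite or very irregular, so we use explicit tests instead. Coarse tests force the first six moments of the clipped noise to be nearly Gaussian. We then apply a test based on $\sum_i(y_i+\theta H_3(y_i))$. The unknown kurtosis enters its performance twice, through the variance of the statistic and through the Edgeworth correction. At $\theta=-A/(8k)$, the two contributions cancel.

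For fixed $s$, the cosine densities used above lie within a factor $1+O(1/k)$ of a Gaussian density. Thus the sub-Gaussian tails sought in [3] cost nothing at this order.

### C. The Best OSGT Noise

Let $V_k^{\mathcal T}(a)$ be the least admissible variance of i.i.d. OSGT noise with offset $a$.

**Theorem 3.** If $ka_k\to\infty$, and in particular for any fixed offset, then $V_k^{\mathcal T}(a_k)>V_k^{\mathcal N}$ for all large $k$.

Suppose next that $\delta\le\delta_0(\varepsilon)$ or that $K$ is the cube. If $ka_k\to b<\infty$, then
$$\frac{V_k^{\mathcal T}(a_k)}{V_k^{\mathcal N}}=1+\frac{(1-2/\pi)\,b\,(b-2b^*)+o(1)}{k^2},\qquad b^*=\frac{\sqrt{2\pi}\,A}{8(\pi-2)}.\tag{6}$$
Consequently, if $A>0$,
$$\lim_{k\to\infty}\frac{V_k^{\mathcal N}-\inf_{a>0}V_k^{\mathcal T}(a)}{V_k^{\mathcal N}-V_k^*}=\frac1{3\pi-6}.$$

*Proof:* See Appendix E. ∎

For $A>0$, the best offset is therefore asymptotic to $b^*/k$, and the advantage ends at twice that value.

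As an example, take $\varepsilon=1$ and $\delta=10^{-10}$, so that $\mu\approx0.170$ and $A\approx33.4$. To leading order, the best offset is $9.2/k$ and saves a fraction $31/k^2$ of the variance. The best independent noise saves $105/k^2$. The remainders are not claimed to be uniform in $\delta$, so these figures do not describe small dimensions such as the example $k=8$ in [3].

## V. Conclusions

For small $\delta$, OSGT noise improves on Gaussian noise in every dimension, provided its offset shrinks with the dimension. The relative improvement has order $k^{-2}$, which is the best order possible for independent noise. The offset captures $1/(3\pi-6)$ of the optimal constant.

Two extensions remain open here. One is to let $\delta$ decrease with $k$. The other is to treat integer-valued queries with discrete noise, since our converse uses arbitrarily small real shifts to exclude lattice effects.

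## Appendix A: Proof of Proposition 1

The Hermite coefficients of $-|y|$ are
$$g_{2j}=\sqrt{\frac2\pi}\,\frac{(-1)^j}{2^jj!\,(2j-1)},$$
and $g'(y)=\sqrt{2/\pi}\,y-\operatorname{sgn}y$. These give $\kappa_G$ and $J_G$.

Mehler's formula, with one argument equal to zero, reads
$$M_t(w):=\sum_{j\ge0}\frac{(-t/2)^j}{j!}H_{2j}(w)=\frac1{\sqrt{1-t}}\exp\Big(-\frac{tw^2}{2(1-t)}\Big),\qquad0\le t<1.$$
Using $H_{2j-1}'=(2j-1)H_{2j-2}$ in (3), we obtain
$$\Gamma_\mu(r)=\sqrt{\frac2\pi}\,\frac1\mu\int_{z_-}^{z_+}\int_0^{r^2}\big(1-M_t(w)\big)\,dt\,dw,$$
first for $|r|<1$ and then for $|r|=1$ by continuity. Put $x=t/(1-t)$. For $w\ge1$ and $t>0$, we have $M_t(w)\le\sqrt{1+x}\,e^{-x/2}<1$. Hence, if $z_-\ge1$, then $\Gamma_\mu(r)>0$ for $r\ne0$. Since also $\kappa_GA/4>0$, the function $G$ is favorable.

Finally, $e^{-a|y|}$ is a nondegenerate mixture of the functions $e^{-ty^2}$. An OSGT variable therefore has the form $\sqrt T Z$, with $T$ nonconstant and independent of $Z$. Its excess kurtosis $3\operatorname{Var}(T)/(\mathbb ET)^2$ is positive. It is continuous in $a$, is asymptotic to $\kappa_Ga$ as $a\to0$, and tends to the Laplace value $3$ as $a\to\infty$. This proves the last claim.

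## Appendix B: Proof of Proposition 3

We split $\delta_Y(\nu u)$ into the value attained by the half-space $\{\langle u,y\rangle>z_-\}$ and the gain from using the optimal event instead.

*1) The half-space.* Let $\chi$, $\chi_0$ and $\chi_1$ be the Fourier transforms of $f_\eta$, $\phi$ and $g\phi$. By (2), $f_\eta-\phi$ and its derivative are $O(\eta e^{-y^2/4})$, and $f_\eta-\phi-\eta g\phi=O(\eta^2e^{-y^2/4})$. Both differences have vanishing moments up to order three. Therefore
$$|\chi-\chi_0|(t)+\eta|\chi_1(t)|\le C\eta\min(t^4,1/|t|),\qquad|\chi-\chi_0-\eta\chi_1|(t)\le C\eta^2t^4.\tag{7}$$
In particular, for small $\eta$, both $|\chi(t)|$ and $\chi_0(t)$ are at most $(1+t^2/2)^{-1/2}$.

Order the coordinates so that $|u_1|\le\dots\le|u_k|$, and put
$$\pi_i=\prod_{l<i}\chi(u_l\omega)\prod_{l>i}\chi_0(u_l\omega),\qquad\pi_i^0=\prod_{l\ne i}\chi_0(u_l\omega).$$
By telescoping, the characteristic function of $\langle u,Y\rangle$ equals
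$$e^{-\omega^2/2}+\eta\sum_i\chi_1(u_i\omega)\pi_i^0+\sum_i\rho_i,\qquad\rho_i=(\chi-\chi_0)(u_i\omega)\pi_i-\eta\chi_1(u_i\omega)\pi_i^0.$$
Since $|\pi_i-\pi_i^0|\le C\eta\omega^4$, we have $|\rho_i|\le C\eta^2u_i^4(\omega^4+\omega^8)$. For $|\omega|\ge1$, we also have $|\rho_i|\le C\eta u_i^4/|\omega|$. This follows from (7) in each of three cases:

1. If $|u_i|\ge1/5$, use the bound $1/|t|$.
2. If $|u_i|<1/5\le|u_k|$, use the bound $t^4$ and $|\pi_i|,\pi_i^0\le e^{-\omega^2/50}$.
3. If $|u_k|<1/5$, Bernoulli's inequality gives $1+u_l^2\omega^2/2\ge(1+\omega^2/50)^{25u_l^2}$. Thus $|\pi_i|,\pi_i^0\le(1+\omega^2/50)^{-12}$, and we again use the bound $t^4$.

Splitting at $|\omega|=\eta^{-1/9}$ gives $\int|\rho_i|\,d\omega/|\omega|\le C\eta^{10/9}u_i^4$. Let $\mathbf Z$ be a standard Gaussian vector and $W=\langle u,\mathbf Z\rangle$. By Fourier inversion, uniformly in $x$,
$$\mathbb P[\langle u,Y\rangle>x]=Q(x)+\eta\sum_i\mathbb E\big[g(Z_i)\mathbf 1_{W>x}\big]+O\big(\eta^{10/9}\|u\|_4^4\big).$$
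Now $\mathbb E[H_n(Z_i)\mathbf 1_{W>x}]=u_i^nH_{n-1}(x)\phi(x)$. Taking the value at $z_-$ minus $e^\varepsilon$ times the value at $z_+$ gives all of (4) except the term containing $R$.

*2) The optimal event.* Put $x=\nu(\langle u,y\rangle-z_-)$. The privacy loss at $y$ is $\varepsilon+x+D(y)$, where
$$D(y)=\eta\sum_i\big[G(y_i)-G(y_i+\nu u_i)\big]+(\beta_\eta-1)(x+\varepsilon).$$
The optimal event is $\{x+D>0\}$. Its gain over $\{x>0\}$ is $\mathbb E[\Lambda\xi]$, where, at $y=\mathbf Z$,
$$\Lambda=\prod_i\frac{f_\eta(Z_i)}{\phi(Z_i)},\qquad\xi=|1-e^{-x-D}|\,\mathbf 1_{x(x+D)<0}.$$

Let $D_0=D(\mathbf Z+(z_--W)u)$, which is independent of $W$. Since $\eta\|u\|_1\le C\sqrt\eta$, both $|D_0|$ and the Lipschitz constant of $D$ in direction $u$ are at most $C\sqrt\eta$. Along each line parallel to $u$, we therefore have $x+D=D_0+x(1+O(\sqrt\eta))$. So $\xi$ is bounded, and integrating over $W$ gives
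$$\mathbb E\xi=(1+O(\sqrt\eta))\,\frac{\phi(z_-)}{2\nu}\,\mathbb ED_0^2.\tag{8}$$

By (2), $\mathbb E\Lambda^2=(1+O(\eta^2))^k=O(1)$. Also, $\log\Lambda$ is a sum of $k$ independent terms with means $O(\eta^2)$ and $L^{40}$ norms $O(\eta)$. By the Marcinkiewicz–Zygmund inequality, its $L^{40}$ norm is $O(\sqrt\eta)$. Thus $|\log\Lambda|\le\eta^{1/4}$ outside an event of probability $O(\eta^{10})$, and Cauchy–Schwarz gives
$$\mathbb E[\Lambda\xi]=(1+o(1))\mathbb E\xi+O(\eta^5).\tag{9}$$

It remains to evaluate $\mathbb ED_0^2$. By (2),
$$D_0=-\eta\int_IN(r)\,dr+O(\eta^2),\qquad N(r)=\sum_iu_ig'(Z_i+ru_i),$$
where $I=[z_--W,z_+-W]$. The function $g'$ is a bounded function plus a linear one, and its Hermite expansion starts at degree three. Hence $|\mathbb Eg'(Z+t)|\le C\min(|t|,|t|^3)$, and the centered fourth moment of $g'(Z+t)$ is bounded in $t$. It follows that $\|N(r)\|_{L^4}\le C(1+|r|)$, and so
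$$\mathbb E\Big(\int_IN\Big)^2\le\nu\int\mathbb E\big[\mathbf 1_{r\in I}N(r)^2\big]dr\le C\int(1+r^2)\,\mathbb P[r\in I]^{1/2}dr\le C.$$

If $\|u\|_\infty\to0$, then $N(r)-N(0)\to0$ in $L^2$ for each $r$. Indeed, its mean is $O(|r|^3\|u\|_4^4)$, and its variance tends to zero by continuity of translation. Applying the last display to $N(r)-N(0)$, dominated convergence gives $\int_IN-\nu N(0)\to0$ in $L^2$. Since $\mathbb EN(0)^2=J_G$, equations (8) and (9) prove both claims about $R$.

## Appendix C: Proof of Proposition 4

Fix $\gamma\in\mathbb R$ and consider the variance $k/\nu^2$, where $\nu^2=\mu^2(1+\gamma/k^2)$. After rescaling to unit variance, the shifts have norm at most $\nu$. For $u=k^{-1/2}(1,\dots,1)$, equation (4) gives
$$\frac{2k^2}{\mu\phi(z_-(\mu))}\big(\delta_Y(\nu u)-\delta\big)\longrightarrow\gamma+J_Gb^2-\frac{\kappa_GAb}4.\tag{10}$$
If this limit is positive, the noise is eventually inadmissible. If it is negative, Remark 1 shows that the noise is eventually admissible for the cube.

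Now let $G$ be favorable, and take any sequence of unit vectors $u$. We claim that the upper limit of the left side of (10) is at most its right side. For $b=0$, this is immediate from (4). For $b>0$, pass to a subsequence on which one of the following holds:

1. $k\|u\|_4^4\to\infty$. Since $R$ is bounded, the left side tends to $-\infty$.
2. $k\|u\|_4^4$ is bounded. Then $\|u\|_\infty\to0$, so $R\to J_G$ and $\sum_i\Gamma_\nu(u_i)=(\kappa_GA/4+o(1))\|u\|_4^4$. The claim follows from $\|u\|_4^4\ge1/k$.

By Remark 1, a negative limit in (10) now gives admissibility for the whole ball. Letting $\gamma$ approach $\kappa_GAb/4-J_Gb^2$ from both sides completes the proof.

## Appendix D: Proof of the Lower Bound in Theorem 2

Fix $\gamma\ge0$. Suppose that, for infinitely many $k$, some admissible independent noise has error at most $V_k^{\mathcal N}/(1+\gamma/k^2)$. We must show that $\gamma\le3A^2/32$. All limits are along these $k$. We write $\operatorname{av}$ for the average over $i\le k$, and $\tilde O$ hides powers of $\log k$.

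After rescaling,
$$\operatorname{av}\mathbb EY_i^2\le1,\qquad\delta_Y(v)\le\delta\ \text{ for }\|v\|_\infty\le2\tau,\qquad4k\tau^2=\mu^2(1+\gamma/k^2).$$
The cube is invariant under sign changes. Multiplying the coordinates by independent random signs therefore preserves these conditions, and we may assume that each $Y_i$ is symmetric.

*1) Clipping.* Let $T(x)=\operatorname{av}\mathbb P[|Y_i|>x]$. Among the levels $L=\log^2k+2j$ with $0\le j\le\lceil3\log_2k\rceil$, one satisfies
$$T(L-1)\le2T(L+1)+k^{-3}.$$
Otherwise, iterating the reverse inequality would give $T(\log^2k-1)>1$. Fix such an $L$, and let $[y]$ denote $y$ clipped to $[-L,L]$. Define
$$B_i=[Y_i],\quad s_i^2=\mathbb EB_i^2,\quad d=1-\operatorname{av}s_i^2,\quad\kappa=\operatorname{av}(\mathbb EB_i^4-3s_i^4),\quad p=T(L-1).$$
Since $d\ge(2L+1)T(L+1)$, we have $d\ge0$ and
$$p\le d/L+k^{-3}.\tag{11}$$

*2) A family of tests.* Let $\psi_i$ be odd polynomials with $|\psi_i'-1|\le1/2$ on $[-L-1,L+1]$. Put $X_i=\psi_i([Y_i+\tau])$. Let $S$ be $\sum_iX_i$ standardized to mean zero and variance one, and set
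$$\nu=\frac{2\sum_i\mathbb EX_i}{(\sum_i\operatorname{Var}X_i)^{1/2}}.$$
By symmetry, $\psi_i([Y_i-\tau])$ has the law of $-X_i$. Apply the privacy condition with $v=(2\tau,\dots,2\tau)$ to the event that the sum exceeds $\varepsilon/\nu$ times its standard deviation. This gives
$$\delta\ge\mathbb P[S>z_-(\nu)]-e^\varepsilon\,\mathbb P[S<-z_+(\nu)].\tag{12}$$
Here $\nu$ is positive because $\operatorname{av}\mathbb EX_i\ge\tau(1-p)/2$, and it is finite by Step 3.

The variable $X_i^\circ=\psi_i(B_i+\tau)$ satisfies $|X_i-X_i^\circ|\le2\tau\mathbf 1_{|Y_i|>L-1}$, and both variables are $O(L)$. Replacing $X_i$ by $X_i^\circ$ thus changes the average mean by $O(\tau p)$. It changes each average cumulant of fixed higher order by $\tilde O(\tau p)$.

*3) Privacy forces smoothness.* The laws of $Y$ and $Y-v$ have Hellinger affinity at least $e^{-\varepsilon/2}(1-\delta)$. Affinity is multiplicative over coordinates and is at most $\sqrt{1-\mathrm{TV}^2}$, where $\mathrm{TV}$ is total variation distance. Hence
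$$\sum_i\Delta_i^2\le C,\qquad\Delta_i=\sup_{|t|\le2\tau}\mathrm{TV}(Y_i,Y_i+t).$$
At least half of the indices therefore satisfy both $\Delta_i\le C/\sqrt k$ and $\mathbb EY_i^2\le4$.

Fix such an index, and let $U$ be independent and uniform on $[0,2\tau]$. Then $Y_i+U$ has density at most $\Delta_i/(2\tau)\le C$, and its law is within total variation distance $\Delta_i$ of that of $Y_i$. The common part of the two laws gives $[-4,4]$ mass at least $3/4-\Delta_i\ge1/2$.

It follows that the law of $X_i$ dominates a measure of mass at least $1/2$ on $[-7,7]$ with density at most $C$. In particular, $\operatorname{Var}X_i\ge c$. For any $\alpha$ and $t\ne0$, the points $x\in[-7,7]$ with $\operatorname{dist}(tx-\alpha,2\pi\mathbb Z)\le c_1\min(|t|,1)$ have Lebesgue measure $O(c_1)$. Taking $c_1$ small gives
$$1-|\mathbb Ee^{\mathrm itX_i}|=\min_\alpha\mathbb E[1-\cos(tX_i-\alpha)]\ge c\min(t^2,1).\tag{13}$$

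*4) The clipped moments are nearly Gaussian.* Since $\operatorname{av}\operatorname{Var}X_i\ge c$, the Berry–Esseen theorem [14, XVI.5] shows that the distribution function of $S$ is within $\tilde O(k^{-1/2})$ of the normal one. By (12), every test in our family satisfies
$$\nu\le\mu+\tilde O(k^{-1/2}).\tag{14}$$
For $\psi_i(x)=x$, the average mean is $\tau(1+O(p))$ and the average variance is $1-d+\tilde O(k^{-1/2})$. Thus $d\le Cp+\tilde O(k^{-1/2})$. By (11), both $d$ and $p$ are $\tilde O(k^{-1/2})$.

Next take $\psi_i(x)=x+e_ik^{-1/4}x^j$, with $j\in\{1,3,5\}$ and arbitrary signs $e_i$. Expanding the mean and variance gives
$$\nu/\mu=1+k^{-1/4}\operatorname{av}\big[e_i\,(j\,\mathbb EB_i^{j-1}-\mathbb EB_i^{j+1})\big]+\tilde O(k^{-1/2}).$$
Choose the signs to make every summand nonnegative. By (14) and induction on $j$,
$$\operatorname{av}|\mathbb EB_i^n-\mathbb EZ^n|=\tilde O(k^{-1/4}),\qquad n\le6.\tag{15}$$
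Each of these moments is $\tilde O(1)$. The average of any fixed polynomial in them therefore tends to its Gaussian value. In particular, $\kappa\to0$.

*5) The sharp test.* Fix $\vartheta\in\mathbb R$, put $\theta=\vartheta/k$, and take
$$\psi_i(x)=x+\theta(x^3-3s_i^2x).$$
Let $\mathcal E=k^{-2}+|\kappa|/k+d$. Then $\mathcal E\to0$, and $p=o(\mathcal E)$ by (11). We have $\mathbb EX_i^\circ=\tau(1+\theta\tau^2)$ and
$$X_i^\circ-\mathbb EX_i^\circ=B_i+\theta\zeta_i,\qquad\zeta_i=B_i^3-3s_i^2B_i+3\tau(B_i^2-s_i^2)+3\tau^2B_i.$$
By symmetry and (15),
$$\begin{aligned}
\operatorname{av}\mathbb E[B_i\zeta_i]&=\kappa+3\tau^2(1-d),&\operatorname{av}\mathbb E\zeta_i^2&\to6,\\
\operatorname{av}\mathbb E[B_i^2\zeta_i]&=(6+o(1))\tau,&\operatorname{av}\mathbb E[(B_i^3-3s_i^2B_i)\zeta_i]&\to6.
\end{aligned}$$
The first line gives $\operatorname{av}\operatorname{Var}X_i=1-d+2\theta\kappa+6\theta\tau^2+6\theta^2+o(\mathcal E)$. Hence
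$$\frac{\nu^2}{\mu^2}-1=\frac\gamma{k^2}+d-2\theta\kappa-\frac{\theta\mu^2}k-6\theta^2+o(\mathcal E).\tag{16}$$
Let $\lambda_n$ be the $n$th cumulant of $S$. The second line and multilinearity of cumulants give
$$\lambda_3=\frac{9\theta\mu}k+o(\mathcal E),\qquad\lambda_4=\frac{\kappa+24\theta}k+o(\mathcal E).\tag{17}$$

For $3\le n\le6$, the average $n$th cumulants of $X_i$ and $B_i$ differ by $\tilde O(|\theta|+\tau p)=\tilde O(1/k)$. Those of $B_i$ vanish for odd $n$ and tend to zero for even $n$. Consequently,
$$\lambda_3,\lambda_4=o(k^{-1}),\qquad\lambda_5,\lambda_6=o(k^{-2}).$$

For $|\omega|\le\log k$, expand $\log\mathbb Ee^{\mathrm i\omega S}$ to order six. The remainder is $\tilde O(k^{-5/2}|\omega|^7)$, so
$$\mathbb Ee^{\mathrm i\omega S}=e^{-\omega^2/2}\Big[1+\frac{\lambda_3(\mathrm i\omega)^3}6+\frac{\lambda_4\omega^4}{24}+o(k^{-2})\big(|\omega|^3+|\omega|^{14}\big)\Big].$$
For $|\omega|>\log k$, (13) bounds the modulus of the left side by $e^{-c\log^2k}$.

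Esseen's smoothing inequality [14, XVI.3] bounds the distance from a distribution function to an approximant with bounded derivative. The bound is the integral over $|\omega|\le\Omega$ of the absolute difference of their Fourier–Stieltjes transforms divided by $|\omega|$, plus $O(1/\Omega)$. With $\Omega=k^3$, it yields, uniformly in $x$,
$$\mathbb P[\pm S>x]=Q(x)+\phi(x)\Big[\pm\frac{\lambda_3}6H_2(x)+\frac{\lambda_4}{24}H_3(x)\Big]+o(k^{-2}).\tag{18}$$

*6) Conclusion.* The quantities $\nu-\mu$, $\lambda_3$ and $\lambda_4$ are all $O(\mathcal E)$. Insert (18) into (12), expand at $\mu$, divide by $\mu\phi(z_-)/2$, and use (1). We get
$$\Big(\frac{\nu^2}{\mu^2}-1\Big)+\frac{\lambda_3}{3\mu}\Big(2A+\frac{\mu^2}3\Big)-\frac{\lambda_4A}4\le o(\mathcal E).$$
On substituting (16) and (17), the terms in $\theta\mu^2/k$ and $\theta A/k$ cancel. Multiplying by $k^2$ leaves
$$\gamma+k^2d\le\Big(2\vartheta+\frac A4\Big)k\kappa+6\vartheta^2+o\big(1+k|\kappa|+k^2d\big).\tag{19}$$
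This holds for each fixed $\vartheta$, and neither $\kappa$ nor $d$ depends on $\vartheta$. The two choices $2\vartheta+A/4=\pm1$ show that
$$k|\kappa|+k^2d=O(1).\tag{20}$$
The remainder in (19) is therefore $o(1)$. Taking $\vartheta=-A/8$ gives $\gamma\le3A^2/32$, as required.

## Appendix E: Proof of Theorem 3

Suppose that $V_k^{\mathcal T}(a_k)\le V_k^{\mathcal N}$ for infinitely many $k$. By Remark 1, the OSGT noise of variance $V_k^{\mathcal N}$ is then admissible. Appendix D applies with $\gamma=0$, and (20) gives $\kappa=O(1/k)$.

Symmetric log-concave laws of unit variance satisfy a uniform tail bound $\mathbb P[|Y_i|>x]\le Ce^{-cx}$. Clipping at $L\ge\log^2k$ thus changes the fourth cumulant by $o(1/k)$. The excess kurtosis of the unclipped noise is therefore $O(1/k)$, and Proposition 1 forces $a_k=O(1/k)$ along these $k$. This proves the first claim.

Equation (6) is Proposition 4 with the constants of Proposition 1.

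For the last claim, choose offsets that minimize $V_k^{\mathcal T}(a)/V_k^{\mathcal N}$ to within $k^{-3}$. Every subsequence has a further subsequence on which $ka_k$ converges in $[0,\infty]$. The first two claims, together with the choice $a_k=b^*/k$, then give
$$\inf_{a>0}V_k^{\mathcal T}(a)=V_k^{\mathcal N}\Big(1-\frac{A^2}{32(\pi-2)k^2}+o(k^{-2})\Big).$$
Comparison with Theorem 2 gives the limit $1/(3\pi-6)$.

## References

[1] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. TCC*, 2006.

[2] B. Balle and Y.-X. Wang, "Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising," in *Proc. ICML*, 2018.

[3] P. Sadeghi and M. Korki, "Offset-symmetric Gaussians for differential privacy," arXiv:2110.06412, 2021.

[4] G. Muthukrishnan and S. Kalyani, "Grafting Laplace and Gaussian distributions: A new noise mechanism for differential privacy," *IEEE Trans. Inf. Forensics Security*, 2023.

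[5] A. Gilani, J. F. Gomez, S. Asoodeh, F. P. Calmon, O. Kosut, and L. Sankar, "Optimizing noise distributions for differential privacy," in *Proc. ICML*, 2025.

[6] X. Zhang, M. Ould Haye, and Y. Q. Zhao, "Scale analysis and shape selection for the generalized Gaussian mechanism under approximate differential privacy," arXiv:2608.31138, 2026.

[7] W. Alghamdi, S. Asoodeh, F. P. Calmon, O. Kosut, L. Sankar, and F. Wei, "Cactus mechanisms: Optimal differential privacy mechanisms in the large-composition regime," arXiv:2207.00420, 2022.

[8] J. Dong, W. J. Su, and L. Zhang, "A central limit theorem for differentially private query answering," in *Proc. NeurIPS*, 2021.

[9] W. Alghamdi et al., "Schrödinger mechanisms: Optimal differential privacy mechanisms for small sensitivity," in *Proc. ISIT*, 2023.

[10] Y. Wei, A. Bienstock, and A. Polychroniadou, "Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy," in *Proc. ICML*, 2026, arXiv:2606.08681.

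[11] Q. Zheng, J. Dong, Q. Long, and W. J. Su, "Sharp composition bounds for Gaussian differential privacy via Edgeworth expansion," arXiv:2003.04493, 2020.

[12] H. Wang et al., "Edgeworth accountant: An analytical approach to differential privacy composition," arXiv:2206.04236, 2022.

[13] M. Abramowitz and I. A. Stegun, *Handbook of Mathematical Functions*. National Bureau of Standards, 1964.

[14] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.
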